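\documentclass[11pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\EI}{\operatorname{EI}}
\newcommand{\dist}{\operatorname{dist}}

\title{Evaluation budgets of fixed-prior expected improvement\\
for arbitrary kernels: a sharp factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the minimization of a function in an RKHS ball, from exact
observations, by expected improvement (EI) under a fixed Gaussian prior. EI is
known to be minimax-rate optimal for Mat\'ern kernels and, up to constants in
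the exponent, for the squared-exponential kernel. We ask how many more
evaluations than a minimax method it can need when the kernel is arbitrary.

Suppose that the best deterministic method needs $N$ evaluations to guarantee
relative simple regret $e^{-L}$. As $N,L\to\infty$, uniformly over kernels,
exact EI guarantees $e^{-(1-o(1))L}$ within
$$
  (1+o(1))\bigl(N+\min\{N,\,2L/\log L\}\bigr)
$$
evaluations. If each query achieves only a fraction $\eta<1$ of the maximal EI,
the count is $(1+o(1))(N+L/|\log(1-\eta)|)$. For every regularly varying growth
of $N$ in $L$ with positive index, each bound is attained by a kernel on
$[0,1]$. Thus exact EI at most doubles the minimax budget, and can double it.

For the squared-exponential kernel in dimension $d\ge2$, every such policy has
the minimax budget $(2L/\log L)^d/d!$ to first order. In dimension one, this
holds only for exact EI. Finally, if the minimax regret must be matched up to a
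constant factor, the worst-case budget ratio of exact EI has order $\log L$.
\end{abstract}

\section{Introduction}

Let $k$ be a continuous positive-semidefinite kernel with $k(x,x)\le1$ on a
nonempty compact set $\X\subset\R^d$, and let $\Hk$ be its reproducing-kernel
Hilbert space (RKHS). An unknown function $f$ with $\|f\|_{\Hk}\le B$, where
$B>0$, is to be minimized from exact evaluations. The expected improvement (EI)
criterion is computed from a centered Gaussian process with fixed covariance
$\sigma^2k$. After an initial design, an $\eta$-weak policy always queries a
point whose EI is at least $\eta$ times the largest one. The case $\eta=1$ is
exact EI.

Write $N_*(L)$ for the number of evaluations that the best deterministic method
needs to guarantee simple regret at most $Be^{-L}$, and $N_\eta(L)$ for the
number that $\eta$-weak EI needs. EI looks only one step ahead and is not told
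$B$ or $L$. How much larger than $N_*$ can $N_\eta$ be, over all kernels?

\paragraph{Historical background.}
The criterion is due to \citet{mockus1978}, and its use with kriging models
spread after \citet{jones1998}. For objectives in the RKHS, \citet{vb2010}
proved convergence under a condition on the kernel, and \citet{bull2011}
obtained rates. On convex symmetric classes, worst-case optimization is
essentially as hard as uniform approximation \citep{wasilkowski1984,novak1988}.

\paragraph{Previous results and minimax comparisons.}
The closest work is that of \citet{vp2026}. They show that EI has the minimax
rate for Mat\'ern kernels. For the squared-exponential kernel, they show that
the worst-case regret of exact EI and the minimax regret are both
$\exp\{-\Theta(N^{1/d}\log N)\}$, without matching the constants.

Their finite-budget bound (Theorem~4.4) is valid for every kernel, but it has
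two sources of loss. The first is the sequential separation radius, which
controls all query sequences at once. Its estimate by Kolmogorov widths gives up
a constant factor in the exponent (their Corollary~5.3). The second is a
geometric term whose ratio tends to one as $B/\sigma$ grows. Their Remark~6.7
observes that this term costs a logarithm for weak policies and the
one-dimensional squared-exponential kernel. We determine which losses belong to
the policy itself.

\paragraph{Related work.}
When $f=0$, exact EI maximizes the posterior variance and is the $P$-greedy
algorithm. Such algorithms are compared with widths by \citet{binev2011},
\citet{dpw2013}, \citet{sh2017} and \citet{npu2026}, and optimized designs by
\citet{nu2026}. For other objectives, EI may select points with arbitrarily
small variance, so these comparisons do not apply directly. We use the
triangular matrices of \citet{binev2011} and the determinant argument of
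\citet[Lemma~2.1]{dpw2013}.

For the cumulative regret of GP-UCB with a Mat\'ern kernel,
\citet[Lemma~6]{liu2027} cuts time into blocks on which the interpolant changes
little. He evaluates the acquisition function at points queried later in the
block and normalizes the resulting triangular matrix by its pivots. The blocks
in Proposition~\ref{prop:exploit} are taken from that proof, and
Section~\ref{sec:explore} uses analogues of the other two steps. The cumulative
regret of EI can be linear \citep{wang2026,liu2027} and is not considered here.

\paragraph{Main results.}
Define
\begin{equation}\label{eq:omega}
  \Omega_\eta(n,L):=
  \begin{cases}
    n+L/|\log(1-\eta)|, & 0<\eta<1,\\
    n+\min\{n,\,2L/\log L\}, & \eta=1.
  \end{cases}
\end{equation}
Theorem~\ref{thm:universal} states that, for each $\gamma\in(0,1)$ and every
kernel,
$$
  N_\eta\bigl((1-\gamma)L\bigr)\le(1+\gamma)\,\Omega_\eta\bigl(N_*(L),L\bigr)
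$$
once $L$ and $N_*(L)$ exceed a threshold that does not depend on the kernel.
Theorem~\ref{thm:sharp} shows that every term and constant in \eqref{eq:omega}
is sharp. For example, among kernels with widths
$\exp\{-(\beta+o(1))n\log n\}$, the largest asymptotic value of $N_1/N_*$ is
$$
  1+\min\{1,2\beta\}.
$$

For the squared-exponential kernel and $d\ge2$, Theorem~\ref{thm:se} gives both
the minimax regret and the worst-case regret of $\eta$-weak EI as
$$
  \exp\Bigl\{-\Bigl(\frac{(d!)^{1/d}}{2d}+o(1)\Bigr)N^{1/d}\log N\Bigr\}.
$$
For $d=1$ and $\eta<1$, the worst-case regret of EI is
$(1-\eta)^{(1+o(1))N}$, so the logarithmic loss mentioned above is real.
Theorem~\ref{thm:secant} shows that the slack in accuracy cannot be replaced by
a constant factor unless the budget is multiplied by order $\log L$.

\paragraph{Counting two kinds of queries.}
Call a query exploratory if its posterior standard deviation is not much smaller
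than the current level of EI. After rescaling, the representers of exploratory
queries form a weak greedy sequence, whatever the objective. About $N_*$ of them
therefore suffice.

Each remaining query gains almost exactly what the model predicted. Another
such query can follow only if EI was maximized inexactly or the model has since
been corrected. The corrections are orthogonal components of $f$, so among $J$
of them a typical one has norm $O(J^{-1/2})$. For exact EI, $J$ such queries thus
multiply the regret by about $J^{-J/2}$ or less. This is the origin of
$2L/\log L$. The factor two comes from a separate argument on consecutive pairs
of queries.

\paragraph{Scope and organization.}
Section~\ref{sec:setting} fixes notation. Sections~\ref{sec:explore}
and~\ref{sec:count} prove the finite-budget bounds, and
Section~\ref{sec:minimax} compares them with the minimax budget.
Section~\ref{sec:discussion} records their limits. The appendices contain a
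determinant estimate, the extremal kernels, and the squared-exponential
computations.

\section{Setting and preliminary results}\label{sec:setting}

\subsection{Expected improvement and simple regret}

Dividing $f$, $B$ and $\sigma$ by the same number changes neither the
trajectories nor the regret relative to $B$. We therefore take $\sigma=1$.
Constants $C\ge1$ depend only on $B$ and $\eta$ and may change between
occurrences.

The initial design is any nonempty finite set. The later queries are
$x_1,x_2,\ldots$, and a subscript $t$ refers to the state just \emph{before}
$x_t$ is queried. Put $k_x:=k(\cdot,x)$. Let $V_t$ be the span of the
representers of the observed points and $\Pi_t$ its orthogonal projector. The
posterior mean and standard deviation satisfy
\begin{equation}\label{eq:error}
  \mu_t=\Pi_tf,\qquad s_t(x)=\dist(k_x,V_t),\qquad |f(x)-\mu_t(x)|\le Bs_t(x).
\end{equation}
Let $m_t$ be the least observed value and $r_t:=m_t-\min f\le2B$ the simple
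regret. The quantities $s_t(x)$, $m_t$ and $r_t$ are nonincreasing in $t$.

With $Z$ standard normal, put $F(y,s):=\mathsf E(y+sZ)_+$ and $\tau(z):=F(z,1)$.
Then
$$
  \EI_t(x)=F\bigl(m_t-\mu_t(x),s_t(x)\bigr).
$$
The function $F$ is nondecreasing in $y$ and in $s\ge0$, equals $s\tau(y/s)$
for $s>0$, and satisfies
\begin{equation}\label{eq:F}
  y\le F(y,s)=y+F(-y,s)\le y_++\tau(0)s,\qquad 0.39<\tau(0)<0.4.
\end{equation}
In particular, $B\le\tau(B)$. Write $I_t(x):=(m_t-f(x))_+$. By
\citet[Lemma~3.1]{vp2026}, which sharpens \citet[Lemma~8]{bull2011}, there is
$\kappa\in(0,1]$, depending only on $B$, such that
\begin{equation}\label{eq:compare}
  \max\{I_t-Bs_t,\ \kappa I_t\}\le\EI_t\le I_t+\tau(B)s_t .
\end{equation}

Let $M_t:=\max_\X\EI_t$. A trajectory is $\eta$-weak if
$\EI_t(x_t)\ge\eta M_t$ for all $t$. Since $M_t$ need not be monotone, we use the
\emph{level} $w_t:=\min_{u\le t}M_u$. By \eqref{eq:compare},
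\begin{equation}\label{eq:level}
  \kappa r_t\le w_t\le\bar\tau:=3\tau(B).
\end{equation}

\subsection{Budgets and Kolmogorov widths}

Let $R_N^\eta$ be the supremum of $r_{N+1}$ over initial designs, objectives with
$\|f\|\le B$, and $\eta$-weak trajectories. Let $\mathcal R_N$ be the minimax
regret over this ball among deterministic methods that make $N$ evaluations and
then recommend any point of $\X$. The Kolmogorov widths are
$$
  d_n:=\inf_{\dim V\le n}\ \sup_{x\in\X}\dist(k_x,V).
$$
Define $N_\eta(L)$, $N_*(L)$ and $n(L)$ as the least positive integers at which,
respectively,
$$
  R_N^\eta\le Be^{-L},\qquad \mathcal R_N\le Be^{-L},\qquad d_n\le e^{-L}.
$$
Exact EI started from one point is an admissible method, so
$N_*(L)\le N_\eta(L)+1$. The next lemma is the classical comparison between
optimization and approximation.

\begin{lemma}[Minimax regret and approximation]\label{lem:classical}
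One has $\mathcal R_N\ge Bd_{N+1}$. If the span of $N$ representers is within
distance $P$ of every $k_x$, then $\mathcal R_N\le2BP$.
\end{lemma}

\begin{proof}
Run a method on the zero function, and let $V$ be spanned by the representers of
its queries and its recommendation. Choose $x$ maximizing $\dist(k_x,V)$. Some
$f\perp V$ with $\|f\|\le B$ has $f(x)=-B\dist(k_x,V)\le-Bd_{N+1}$. On this $f$,
the method sees the same data and recommends a point of value zero. For the
second claim, recommend a minimizer of the interpolant and use \eqref{eq:error}.
\end{proof}

\section{Exploratory steps and Kolmogorov widths}\label{sec:explore}

\subsection{Earlier uncertainty at a selected point}

A point with substantial EI at time $t$ cannot have been too uncertain earlier,
since its EI would then have exceeded the maximum.

\begin{lemma}[Earlier standard deviations]\label{lem:lookback}
Let $\theta>0$ and $\Gamma:=\max\{2,1/\eta,1/(\theta\tau(-3B))\}$. Along an
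$\eta$-weak trajectory, suppose that $0<w\le w_t$ and
$b\ge\max\{s_t(x_t),\theta w\}$. Then
$$
  \frac wb\,s_u(x_t)\le\Gamma w_u,\qquad 1\le u\le t.
$$
\end{lemma}

\begin{proof}
Since $w\le w_u$, we may assume that $s_u(x_t)>2b$. Choose $j\le u$ with
$M_j=w_u$. Put $s:=s_j(x_t)\ge s_u(x_t)$ and $\Delta:=f(x_t)-m_t$. By
\eqref{eq:error} and $m_j\ge m_t$,
$$
  z:=\frac{m_j-\mu_j(x_t)}{s}\ge-\frac{\Delta_+}{2b}-B .
$$
If $\Delta\le4Bb$, then $\tau(z)\ge\tau(-3B)\ge\tau(-3B)\theta w/b$. If
$\Delta>4Bb$, then $z\ge B-\Delta/b$, and
$$
  \eta w\le\EI_t(x_t)\le F(Bb-\Delta,b)\le b\tau(z).
$$
In both cases $\tau(z)\ge w/(\Gamma b)$. The claim follows from
$w_u\ge\EI_j(x_t)=s\tau(z)$.
\end{proof}

\subsection{From widths to the level of EI}

\begin{lemma}[Rescaled determinant bound]\label{lem:det}
Let $1\le p\le n$, $m:=n+p$ and $W_1\ge\cdots\ge W_m>0$. In a Hilbert space, let
$e_1,\ldots,e_m$ be orthonormal and let $\{h_1,\ldots,h_m\}$ have Kolmogorov
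$n$-width at most $\beta$. Suppose that
\begin{equation}\label{eq:triangular}
  \langle h_l,e_j\rangle=0\quad(j>l),\qquad
  \sum_{i\ge j}\langle h_l,e_i\rangle^2\le\Gamma^2W_j^2\quad(j\le l).
\end{equation}
Then, with $\Lambda:=1+2\log(W_1/W_m)$,
\begin{equation}\label{eq:det}
  \prod_{j=1}^m\frac{|\langle h_j,e_j\rangle|}{W_j}
  \le\bigl(2\Gamma\sqrt\Lambda\bigr)^n\Bigl(\frac{\beta}{W_m}\Bigr)^p .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

Given $\theta\in(0,1]$, call step $t$ \emph{exploratory} if
$s_t(x_t)\ge\theta w_t$, and \emph{exploitative} otherwise.

\begin{proposition}[Exploratory steps]\label{prop:explore}
Let $L\ge1$, $d_n\le e^{-L}$ and $1\le p\le n$. If the first $N$ steps of an
$\eta$-weak trajectory include $n+p$ exploratory ones, then
$$
  w_{N+1}\le e^{-L}\bigl(C\sqrt L/\theta\bigr)^{1+n/p}.
$$
\end{proposition}

\begin{proof}
We may assume that $w_{N+1}>e^{-L}$. Let $t_1<\cdots<t_m\le N$, with $m=n+p$, be
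exploratory steps, and put
$$
  W_j:=w_{t_j},\quad b_j:=s_{t_j}(x_{t_j}),\quad
  h_j:=\frac{W_j}{b_j}k_{x_{t_j}},\quad
  e_j:=\frac{(I-\Pi_{t_j})k_{x_{t_j}}}{b_j}.
$$
The $e_j$ are orthonormal, and $h_l\perp e_j$ for $j>l$. Since $e_i\perp V_{t_j}$
for $i\ge j$, the sum in \eqref{eq:triangular} is at most
$\dist(h_l,V_{t_j})^2$. Lemma~\ref{lem:lookback} bounds it by $\Gamma^2W_j^2$,
with $\Gamma\le C/\theta$. As $W_j/b_j\le1/\theta$, we can take
$\beta=e^{-L}/\theta$. The left side of \eqref{eq:det} equals one, and
$\Lambda\le CL$ by \eqref{eq:level}. Solving for $W_m\ge w_{N+1}$ gives the claim.
\end{proof}

\section{Exploitative steps and finite-budget bounds}\label{sec:count}

\subsection{The number of exploitative steps}

The one-step inequality of \citet{vp2026} has contraction factor $1-\eta\kappa$.
Over many exploitative steps, it can be replaced by a factor arbitrarily close
to $1-\eta$.

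\begin{proposition}[Exploitative steps]\label{prop:exploit}
Let $A:=\tau(B)+1/\tau(-B)$, $0<\theta\le\eta/(2A)$ and $q:=1-\eta+A\theta$. Along
an $\eta$-weak trajectory with $r_{N+1}>0$, the number $J$ of exploitative steps
among the first $N$ satisfies
$$
  J\le\frac{\log(2B/r_{N+1})}{|\log q|}+\frac{C}{\theta^2}.
$$
\end{proposition}

\begin{proof}
At an exploitative step $u\le N$, \eqref{eq:compare} gives
\begin{equation}\label{eq:gain}
  m_u-m_{u+1}\ge\bigl(\eta-\tau(B)\theta\bigr)M_u\ge\tfrac12\eta\kappa r_u>0 .
\end{equation}
In particular, $f(x_u)=m_{u+1}$.

The integer $\lfloor\|\Pi_tf\|^2/\theta^2\rfloor$ is nondecreasing in $t$. Its
level sets split $\{1,\ldots,N\}$ into at most $G:=1+B^2/\theta^2$ intervals.
Delete the last step of each interval and call the remainder a block. If $u<t$
lie in one block, then $\|(\Pi_{t+1}-\Pi_u)f\|\le\theta$. Because
$k_{x_t}\in V_{t+1}$,
\begin{equation}\label{eq:smallbias}
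  |f(x_t)-\mu_u(x_t)|
  =\bigl|\langle(\Pi_{t+1}-\Pi_u)f,(I-\Pi_u)k_{x_t}\rangle\bigr|
  \le\theta s_u(x_t).
\end{equation}

Suppose also that $u$ and $t$ are exploitative. Then $f(x_t)=m_{t+1}\le m_u$, so
\eqref{eq:error} gives $M_u\ge\EI_u(x_t)\ge\tau(-B)s_u(x_t)$. Together with
\eqref{eq:F} and \eqref{eq:smallbias}, this yields
$$
  m_u-m_{t+1}\le\EI_u(x_t)+\theta s_u(x_t)
  \le\bigl(1+\theta/\tau(-B)\bigr)M_u .
$$
By \eqref{eq:gain} and the inequality $x/(1+y)\ge x-y$ for $x\in[0,1]$, $y\ge0$,
we obtain $m_u-m_{u+1}\ge(\eta-A\theta)(m_u-m_{t+1})$. Equivalently,
\begin{equation}\label{eq:contract}
  m_{u+1}-m_{t+1}\le q\,(m_u-m_{t+1}).
\end{equation}

Consider a block with $j\ge1$ exploitative steps, the first being $u$ and the
last $t$. Apply \eqref{eq:contract} at the first $j-1$ of them and
\eqref{eq:gain} at the last:
$$
  \tfrac12\eta\kappa r_t\le m_t-m_{t+1}\le q^{j-1}(m_u-m_{t+1})\le q^{j-1}r_u .
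$$
The numbers $j-1$ sum to at least $J-2G$. Chaining the blocks by monotonicity of
the regret gives $r_{N+1}\le2B\{2/(\eta\kappa)\}^Gq^{J-2G}$. Take logarithms and
use $|\log q|\ge\eta/2$.
\end{proof}

\subsection{Consecutive steps of exact EI}

\begin{proposition}[Pairs of exact steps]\label{prop:pairs}
Let $\eta=1$, $d_n\le e^{-L}$, $1\le p\le n$ and $m:=n+p$. Put
$Q_t:=e^Lw_t/\bar\tau$. For every $t$ with $Q_{t+2m}\ge1$,
\begin{equation}\label{eq:pairs}
  Q_{t+2m}^{\,p+1}\le Q_t\,\{C\log(eQ_t)\}^{n/2}.
\end{equation}
\end{proposition}

\begin{proof}
For any $u$, exact maximization gives $\EI_u(x_{u+1})\le\EI_u(x_u)$. By
\eqref{eq:compare},
$$
  I_{u+1}(x_{u+1})=\bigl(I_u(x_{u+1})-I_u(x_u)\bigr)_+
  \le Bs_u(x_{u+1})+\tau(B)s_u(x_u).
$$
The upper bound in \eqref{eq:compare} at time $u+1$ then shows that
\begin{equation}\label{eq:twostep}
  M_{u+1}\le\bar\tau\max\{s_u(x_u),s_u(x_{u+1})\}.
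\end{equation}

Put $t_j:=t+2(j-1)$ and $W_j:=w_{t_j}$ for $1\le j\le m+1$. For $j\le m$, let
$y_j$ be one of $x_{t_j},x_{t_j+1}$ at which $s_{t_j}$ is largest, and set
$$
  b_j:=s_{t_j}(y_j),\qquad h_j:=\frac{W_{j+1}}{b_j}k_{y_j},\qquad
  e_j:=\frac{(I-\Pi_{t_j})k_{y_j}}{b_j}.
$$
By \eqref{eq:twostep}, $b_j\ge W_{j+1}/\bar\tau>0$. The vectors $h_j,e_j$ lie in
$V_{t_{j+1}}$, and $e_j\perp V_{t_j}$. Apply Lemma~\ref{lem:lookback} at the step
of the $l$th pair where $y_l$ is queried, with $\theta=1/\bar\tau$, $w=W_{l+1}$,
$b=b_l$ and $u=t_j$. It gives $\dist(h_l,V_{t_j})\le CW_j$ for $j\le l$.

Lemma~\ref{lem:det} therefore applies with $\beta=\bar\tau e^{-L}$. The left side
of \eqref{eq:det} telescopes to $W_{m+1}/W_1=Q_{t+2m}/Q_t$. On the right,
$\beta/W_m\le1/Q_{t+2m}$ and $\Lambda\le1+2\log Q_t$. This proves
\eqref{eq:pairs}.
\end{proof}

\subsection{Finite-budget bounds}

Put $J_\eta(L):=L/|\log(1-\eta)|$ for $\eta<1$, and $J_1(L):=2L/\log L$.

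\begin{theorem}[Regret from a single width]\label{thm:finite}
For $\gamma\in(0,1]$, there is $L_0=L_0(B,\eta,\gamma)$ such that the following
hold whenever $L\ge L_0$, $n\ge1$ and $d_n\le e^{-L}$.
\begin{enumerate}
\item If $N\ge(1+\gamma)(n+J_\eta(L))$, then $R_N^\eta\le BL^{2/\gamma}e^{-L}$.
\item If $N\ge2\lceil(1+\gamma)n\rceil$, then
$R_N^1\le BL^{2/\gamma}\exp\{-L+L/(1+\gamma n)\}$.
\item If $N\ge4n\lceil4\log L\rceil$, then $R_N^1\le CBe^{-L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, take $p=\lceil\gamma n\rceil$ and $\theta=L^{-1/2}\log L$, and assume
that $r_{N+1}>Be^{-L}$. In Proposition~\ref{prop:exploit},
$\theta^{-2}=o(J_\eta(L))$. Moreover, $|\log q|\to|\log(1-\eta)|$ if $\eta<1$, and
$|\log q|\sim\frac12\log L$ if $\eta=1$. For large $L$, at most
$(1+\gamma)J_\eta(L)-1$ steps are therefore exploitative, and at least $n+p$ are
exploratory. Proposition~\ref{prop:explore} and \eqref{eq:level} give
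$r_{N+1}\le\kappa^{-1}e^{-L}(CL/\log L)^{2/\gamma}$, which suffices for large $L$.

For part~2, apply \eqref{eq:pairs} with the same $p$ and $t=1$. Since
$Q_1\le e^L$, we get $Q_{N+1}\le e^{L/(1+\gamma n)}(CL)^{1/(2\gamma)}$. Now use
\eqref{eq:level}.

For part~3, take $p=n$. Then \eqref{eq:pairs} gives
$Q_{t+4n}\le\max\{1,C_1Q_t^{3/4}\}$ with $C_1=C_1(B)\ge1$. The quantity
$(\log Q_t-4\log C_1)_+$ starts at most at $L$ and is multiplied by at most $3/4$
every $4n$ steps. After $\lceil4\log L\rceil$ such rounds, it is at most one.
\end{proof}

\section{Minimax comparison}\label{sec:minimax}

\subsection{Arbitrary kernels}

\begin{theorem}[Budget of EI for every kernel]\label{thm:universal}
For $\gamma\in(0,1)$, there is $L_1=L_1(B,\eta,\gamma)$ such that, for every
domain, every kernel, and every $L$ with $\min\{L,N_*(L)\}\ge L_1$,
$$
  N_\eta\bigl((1-\gamma)L\bigr)\le(1+\gamma)\,\Omega_\eta\bigl(N_*(L),L\bigr).
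$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classical}, $n:=N_*(L)+1$ satisfies $d_n\le e^{-L}$. Apply
Theorem~\ref{thm:finite} with $\gamma/2$ in place of $\gamma$. For large $n$ and
$L$, the regret bounds in parts~1 and~2 are at most $Be^{-(1-\gamma)L}$. The
budgets are at most $(1+\gamma)(N_*(L)+J_\eta(L))$ and $2(1+\gamma)N_*(L)$,
respectively.
\end{proof}

A positive measurable function $g$ is regularly varying with index $\alpha$ if
$g(cL)/g(L)\to c^\alpha$ for every $c>0$. For such growth, the slack in accuracy
can be moved into the budget.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $B>0$ and $\eta\in(0,1]$, and let $g$ be regularly varying with positive
index.
\begin{enumerate}
\item Every kernel with $n(L)\sim g(L)$ satisfies $N_*(L)\sim g(L)$ and
$$
  (1-o(1))\,g(L)\le N_\eta(L)\le(1+o(1))\,\Omega_\eta(g(L),L).
$$
\item Some continuous kernel on $[0,1]$ satisfies $n(L)\sim g(L)$ and
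$$
  N_\eta(L)\sim\Omega_\eta(g(L),L).
$$
The lower bound is realized by a single objective and a one-point initial design.
For $\eta=1$, it holds however ties are resolved.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Run exact EI on $f=0$ from one initial point. Then $w_t=\tau(0)\max_\X s_t$, and
every step is exploratory with $\theta=1$. For fixed $\gamma\in(0,1)$,
Proposition~\ref{prop:explore} and Lemma~\ref{lem:classical} give
$N_*((1-\gamma)L)\le(1+\gamma)n(L)+2$ for large $L$. Also $N_*(L)\ge n(L)-1$.
Letting $\gamma\downarrow0$ and using regular variation gives $N_*\sim g$. The
bounds on $N_\eta$ follow in the same way from $N_\eta\ge N_*-1$ and
Theorem~\ref{thm:universal}.
\end{proof}

\paragraph{Proof idea for part 2.}
For exact EI, the trajectory proceeds in phases. In phase $i$, the policy first
observes some new orthogonal directions. Along one of them, $f$ has a coefficient
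of size $i^{-1/2+o(1)}$. This reveals an improvement at a point whose value is now
known exactly, and EI spends a query there. Later points are better, but the next
unobserved coefficient makes them look worse. The scales of consecutive phases
need differ only by a factor $i^{1/2+o(1)}$, so there is room for $2L/\log L$
phases. The full construction is in Appendix~\ref{app:extremal}.

\subsection{Squared-exponential kernels}

\begin{theorem}[First-order budgets]\label{thm:se}
Let $k$ be an isotropic squared-exponential kernel, and let $\X\subset\R^d$ be
compact with nonempty interior. Then
$$
  N_*(L)\sim\frac1{d!}\Bigl(\frac{2L}{\log L}\Bigr)^d .
$$
If $d\ge2$ or $\eta=1$, then $N_\eta(L)\sim N_*(L)$. If $d=1$, $\X$ is an interval
and $\eta<1$, then $N_\eta(L)\sim L/|\log(1-\eta)|$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:se}.
\end{proof}

The upper bound for $d=\eta=1$ is that of \citet[Theorem~6.6]{vp2026}. The order
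of $N_*$ is in their Theorem~7.4, and \citet{janz2026} find the same order for the
effective dimension.

\subsection{Accuracy up to a constant factor}

By Lemma~\ref{lem:classical} and part~3 of Theorem~\ref{thm:finite}, exact EI
reaches regret $CBe^{-L}$ within $O(N_*(L)\log L)$ queries. No factor of smaller
order in $L$ is valid for all kernels.

\begin{theorem}[Necessity of the factor $\log L$]\label{thm:secant}
Fix $B>0$ and let $\varphi:=(1+\sqrt5)/2$. For all large $K$, there are a kernel
on $K+1$ points and a number $L_K$, with $L_K\to\infty$, such that
$$
  \mathcal R_2\le Be^{-L_K},\qquad R^1_{K-1}\ge KBe^{-L_K},\qquad
  K\ge(1-o(1))\frac{\log L_K}{\log\varphi}.
$$
\end{theorem}

\paragraph{Proof idea.}
After the initial observation, essentially one parameter is unknown. Each query
measures it just accurately enough to make the next point attractive. The
logarithms of the errors obey the Fibonacci recursion, as they do for the secant
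method. The proof is in Appendix~\ref{app:secant}.

\section{Discussion}\label{sec:discussion}

When accuracy is measured on the logarithmic scale, exact EI needs at most twice
the minimax budget, and it loses nothing to first order when
$N_*(L)\gg L/\log L$. Weak policies lose nothing when $N_*(L)\gg L$. The ratio
$B/\sigma$ affects the thresholds but not the first-order counts.

Widths determine the worst possible cost of EI, but not its cost for a given
kernel. The one-dimensional squared-exponential kernel has $N_1\sim N_*$, whereas
Theorem~\ref{thm:sharp} provides a kernel with the same growth of $n(L)$ and
$N_1\sim2N_*$. The extremal kernels are nonstationary and are not strictly
positive definite. We do not determine the worst factor among stationary kernels
on a cube.

For polynomially decaying widths, the logarithmic scale is coarse, and the
Mat\'ern rate of \citet{vp2026} is more precise than Theorem~\ref{thm:finite}. All
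comparisons here are with deterministic methods, and the prior is never refitted.

\appendix

\section{The rescaled determinant bound}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
By continuity in $\beta$, we may assume that a subspace of dimension at most $n$
lies within $\beta$ of every $h_l$. Let $U$ be the lower-triangular matrix with
entries $U_{lj}:=\langle h_l,e_j\rangle/W_j$. Fix $l$ and put
$S_j:=\sum_{i\ge j}\langle h_l,e_i\rangle^2$. Summation by parts and
$1-x\le\log(1/x)$ give
$$
  \sum_jU_{lj}^2
  =\frac{S_1}{W_1^2}+\sum_{j=2}^lS_j\Bigl(\frac1{W_j^2}-\frac1{W_{j-1}^2}\Bigr)
  \le\Gamma^2\Bigl\{1+\sum_{j=2}^l\Bigl(1-\frac{W_j^2}{W_{j-1}^2}\Bigr)\Bigr\}
  \le\Gamma^2\Lambda .
$$
The map $h\mapsto(\langle h,e_j\rangle/W_j)_j$ has norm at most $1/W_m$. The rows
of $U$ are thus within $\beta/W_m$ of an $n$-dimensional subspace of $\R^m$.

As in \citet[Lemma~2.1]{dpw2013}, rotate this subspace onto the first $n$
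coordinates. The squared norms of the first $n$ columns then sum to at most
$m\Gamma^2\Lambda$, and those of the other $p$ to at most $m\beta^2/W_m^2$. By
Hadamard's inequality and the arithmetic--geometric mean inequality,
$$
  (\det U)^2\le\Bigl(\frac{m\Gamma^2\Lambda}{n}\Bigr)^n
  \Bigl(\frac{m\beta^2}{pW_m^2}\Bigr)^p .
$$
Finally, $(m/n)^n(m/p)^p\le2^m\le4^n$.
\end{proof}

\section{Extremal kernels}\label{app:extremal}

\subsection{Kernels from feature vectors}

We describe points by vectors in the unit ball of a Hilbert space, with the inner
product as kernel. A vector $f$ defines the objective $\langle f,\cdot\rangle$,
whose RKHS norm is at most $\|f\|$. The formulas \eqref{eq:error} can be evaluated
in this Hilbert space.

Given a convergent sequence of such vectors, join consecutive terms by segments
and add the limit. Parametrizing this path by $[0,1]$ gives a continuous kernel on
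$[0,1]$. Call the terms and the limit its vertices. As functions of the feature
vector, the objective is linear, while EI and the distance to a subspace are
convex. The minimum of the objective, the maximum of EI and the widths are
therefore determined by the vertices. An interior point of a segment maximizes EI
only if both endpoints do.

Below, the vectors denoted by $e$ with different subscripts are orthonormal, and
$\langle f,e_0\rangle\ne0$. We write $[h,\rho]$ for the unique vector in
$h+\R e_0$ at which the objective equals $\rho$. To bound widths from below, we
use the following fact. If $\dim V\le j-2$, then among any $j$ orthonormal vectors
there is one, $e$, with
\begin{equation}\label{eq:orthonormal}
  \dist(e,V+\R e_0)\ge j^{-1/2}.
\end{equation}
Indeed, the squared distances sum to at least one.

We use the standard results on inversion, composition and summation of regularly
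varying functions \citep[Section~1.5]{bgt1987}. Let $\alpha>0$ be the index of
$g$. We may assume that $g$ is an increasing bijection of $[0,\infty)$. Its
inverse $\psi$ has index $1/\alpha$. For a locally bounded $\chi$ of index
$\varrho>0$, Karamata's theorem gives
\begin{equation}\label{eq:karamata}
  \sum_{l\le i}\varrho\,\chi(l)/l\sim\chi(i).
\end{equation}

\subsection{Part 2 of Theorem~\ref{thm:sharp} for exact EI}

\paragraph{Construction.}
Let $\xi_i:=c/(\sqrt i\log(i+1))$, with $c>0$ so small that $\xi_1\le1/10$ and
$\sum_i\xi_i^2\le B^2/2$. Take integers $0=n_0<n_1<\cdots$ and scales
$\delta_i>0$ such that
\begin{equation}\label{eq:scales}
  \frac{\delta_i}{\delta_{i+1}}\ge D_i:=\frac{32}{\xi_i}\log\frac{16}{\xi_{i+1}} .
\end{equation}
Note that $D_i>1000$ and $\log D_i\sim\frac12\log i$. Use directions $e_0$ and
$e_{i,j}$, for $i\ge1$ and $1\le j\le n_i-n_{i-1}$, and put
$$
  f:=\frac B2e_0-\sum_{i\ge1}\xi_ie_{i,1},\qquad
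  P_i:=\frac14\sum_{l=1}^i\delta_le_{l,1},\qquad
  \rho_i:=\frac{\xi_{i+1}\delta_{i+1}}8 .
$$
The vertices are
$$
  z_i:=[P_i,\rho_i]\quad(i\ge0),\qquad
  y_{i,j}:=[P_{i-1}+\delta_ie_{i,j},\,2\rho_{i-1}],\qquad
  z_\infty:=[P_\infty,0].
$$
They lie in the unit ball if $\delta_1$ is small. Call the $y_{i,j}$ the probes of
phase $i$. List the vertices phase by phase as
$z_{i-1},y_{i,1},z_{i-1},y_{i,2},\ldots$, so that no two probes are adjacent. The
list converges to $z_\infty$, and the minimum of the objective is zero. The
initial design is $z_0$, a nonzero multiple of $e_0$.

\paragraph{The trajectory.}
We show by induction that, for $i=1,2,\ldots$, exact EI queries all probes of phase
$i$ in some order and then queries $z_i$. Along such a history, $V_t$ is spanned by
$e_0$ and the directions of the queried probes. During phase $i$, the least
observed value is $\rho_{i-1}$. Queried points have zero EI, and every vertex $x$
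satisfies
\begin{equation}\label{eq:bias}
  \mu_t(x)-f(x)=\sum_{l:\,e_{l,1}\notin V_t}\xi_l\langle x,e_{l,1}\rangle\ge0 .
\end{equation}

Suppose first that a probe of phase $i$ remains. It has $s_t=\delta_i$ and
$\mu_t-m_t\le\rho_{i-1}+\xi_i\delta_i\le9\delta_i/80$. Convexity gives
$\tau(-z)\ge\tau(0)-z/2$, so its EI exceeds $0.3\,\delta_i$. Every vertex that is
not a probe of phase $i$ has $\mu_t\ge0$ and
$s_t\le\delta_i/4+\sum_{l>i}\delta_l\le\delta_i/2$. By \eqref{eq:F}, its EI is at
most $\delta_i/80+\delta_i/5<0.3\,\delta_i$. A remaining probe is therefore
selected.

Suppose next that all probes of phase $i$ have been queried. Then $s_t(z_i)=0$ and
$\EI_t(z_i)=\rho_{i-1}-\rho_i$. Every other unqueried vertex has
$s_t\le2\delta_{i+1}$ and $\mu_t\ge2\rho_i$. To see the latter, use
\eqref{eq:bias}: the probes of phase $i+1$ have value $2\rho_i$, and the other
vertices have coordinate $\delta_{i+1}/4$ along $e_{i+1,1}$.

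Put $y:=\rho_{i-1}-2\rho_i\ge\xi_i\delta_i/16$. For $z\ge0$, we have
$\tau(-z)\le(2\pi)^{-1/2}e^{-z^2/2}<e^{-z}$. By \eqref{eq:F} and
\eqref{eq:scales}, the EI of these vertices is at most
$$
  F(y,2\delta_{i+1})
  <y+2\delta_{i+1}\exp\Bigl(-\frac{\xi_i\delta_i}{32\delta_{i+1}}\Bigr)
  \le y+\rho_i=\EI_t(z_i).
$$
Thus $z_i$ is selected, which completes the induction. After $n_i+i$ queries, the
regret equals $\rho_i$.

\paragraph{Choice of the parameters.}
The function $\chi(i):=\max\{\psi(i),\frac12i\log i\}$ has index
$\varrho:=\max\{1,1/\alpha\}$. The function $g\circ\chi$ has index
$\alpha\varrho\ge1$ and satisfies $g(\chi(i))\ge i$. Define
$$
  \log\frac{\delta_i}{\delta_{i+1}}
  :=\max\Bigl\{\log D_i,\frac{\varrho\chi(i)}i\Bigr\},\qquad
  n_i:=\Bigl\lfloor\sum_{l\le i}\frac{\alpha\varrho\,g(\chi(l))}{l}\Bigr\rfloor .
$$
Each summand is at least one, so $(n_i)$ is strictly increasing. The maximum is
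asymptotic to $\varrho\chi(i)/i$. By \eqref{eq:karamata},
\begin{equation}\label{eq:asymptotics}
  \log(1/\delta_i)\sim\log(1/\rho_i)\sim\chi(i),\qquad n_i\sim g(\chi(i)).
\end{equation}

The span of $e_0$ and the directions of the first $i$ phases gives
$d_{n_i+1}\le2\delta_{i+1}$. Since $y_{l,j}-z_{l-1}\in\delta_le_{l,j}+\R e_0$,
\eqref{eq:orthonormal} gives $d_{n_i-2}\ge\delta_i/(2\sqrt{n_i})$ for $i\ge2$. As
$\log n_i=o(\chi(i))$ and $\chi(i+1)\sim\chi(i)$, these two bounds and
\eqref{eq:asymptotics} imply $n(L)\sim g(L)$.

Finally, let $i$ be the largest index with $\rho_i>Be^{-L}$. Then $\chi(i)\sim L$,
so $n_i\sim g(L)$ and $i\sim\min\{g(L),2L/\log L\}$. Hence
$N_1(L)>n_i+i\sim\Omega_1(g(L),L)$. Part~1 gives the matching upper bound.\qed

\subsection{Part 2 of Theorem~\ref{thm:sharp} for weak EI}

Let $\eta<1$, $f:=Be_0$ and $\delta_j:=ce^{-\psi(j)}$. The vertices are the vectors
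$(1-\eta)^ie_0$ for $i\ge0$, the probes $\delta_j(e_j+e_0/B)$ for $j\ge1$, and their
limit $0$. Choose $c>0$ so that they lie in the unit ball. We have
$d_{j+1}\le\delta_{j+1}$ and, by \eqref{eq:orthonormal},
$d_{j-2}\ge\delta_j/\sqrt j$. Thus $n(L)\sim g(L)$.

Start from $e_0$, so that $\mu_t=f$ at all times. Suppose that
$m_t=m:=B(1-\eta)^i$. The largest EI among multiples of $e_0$ is $m$. An unqueried
probe has value $\delta_j$ and EI equal to $F(m-\delta_j,\delta_j)$. This is less
than $m$ if $\delta_j\le m$, and greater than $m$ if $\delta_j>m/\tau(-1)$.

As long as $M_t>m$, query a maximizing probe. Its value exceeds $m$, so $m_t$ does
not change, and there are finitely many such probes. Once $M_t=m$, query
$(1-\eta)^{i+1}e_0$, whose EI is $\eta m$. This defines an $\eta$-weak trajectory.
Before its regret falls below $B(1-\eta)^i$, it has made $i$ steps along $e_0$ and
queried every probe with $\delta_j>B(1-\eta)^i/\tau(-1)$. Taking the largest $i$
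with $(1-\eta)^i>e^{-L}$ gives $N_\eta(L)\ge(1-o(1))\Omega_\eta(g(L),L)$. Part~1
again gives the upper bound.\qed

\subsection{Proof of Theorem~\ref{thm:secant}}\label{app:secant}

Let $K\ge2$, $\xi:=\min\{B,1/2\}/\sqrt{K+1}$ and $H:=4K/\xi$. Define
$$
  \beta_K=\beta_{K+1}:=1,\qquad
  \beta_{t-1}:=H^2\beta_t\beta_{t+1}\quad(1\le t\le K).
$$
Put $\delta:=\xi/(H\beta_0)$, $\rho_l:=H\delta\beta_l$ and
$a_{lt}:=\delta\beta_{t-1}/\beta_l$. The objective and the points are
$$
  f:=\xi\Bigl(e_0-\sum_{t=1}^Ke_t\Bigr),\qquad
  z_l:=\Bigl[\,\sum_{t=1}^la_{lt}e_t,\ \rho_l\Bigr],\quad0\le l\le K .
$$
Then $\|f\|\le B$ and $z_0=e_0$. For $l\ge1$, we have $\sum_{t\le l}a_{lt}\le\xi^2/4$
and $0\le\langle z_l,e_0\rangle\le H^{-2}+\xi^2/4$, so $\|z_l\|\le1$.

Modulo $e_0$, the vector $z_K/\beta_l-z_l$ equals $\sum_{t>l}a_{lt}e_t$, whose
coefficients are at most $\delta$. Every point is thus within $\sqrt K\delta$ of
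the span of $z_0$ and $z_K$. With $e^{-L_K}:=2\sqrt K\delta\to0$,
Lemma~\ref{lem:classical} gives $\mathcal R_2\le Be^{-L_K}$. The numbers
$\log(H^2\beta_t)$ satisfy the Fibonacci recursion backwards in $t$, so
$L_K=O(\varphi^K\log K)$. This gives the lower bound on $K$.

Start exact EI from $z_0$. Suppose that it has observed $z_0,\ldots,z_{t-1}$, with
$t<K$. Then $m_t=\rho_{t-1}$ and
$\EI_t(z_t)\ge\rho_{t-1}-\rho_t-\xi a_{tt}$. For $l>t$, the value $s:=s_t(z_l)$
satisfies
$$
  a_{t+1,t}\le s\le K\delta\beta_{t-1}=\xi\rho_{t-1}/4,\qquad
  \mu_t(z_l)=\rho_l+\xi\sum_{j=t}^la_{lj}\ge\xi s .
$$
For $y>0$, the Cauchy--Schwarz inequality gives
$F(y,s)\le(y+\sqrt{y^2+s^2})/2\le y+s^2/(4y)$. Taking
$y=\rho_{t-1}-\xi s\ge\rho_{t-1}/2$, we obtain
$$
  \EI_t(z_l)\le\rho_{t-1}-\xi s/2\le\rho_{t-1}-\xi a_{t+1,t}/2 .
$$
Now $\xi a_{t+1,t}=4K\rho_t\ge8\rho_t$ and $a_{t+1,t}\ge H^2a_{tt}\ge8a_{tt}$. Hence
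$z_t$ is the unique maximizer of EI. After $K-1$ queries, the regret is
$\rho_{K-1}-\rho_K=H(H^2-1)\delta$. Since $H\ge8K^{3/2}$, this exceeds
$KBe^{-L_K}=2BK^{3/2}\delta$ for large $K$.\qed

\section{Squared-exponential budgets}\label{app:se}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
\emph{Widths.}
Rescale $\X$ so that $k(x,y)=e^{-|x-y|^2/2}$. The functions
$e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an
orthonormal basis of $\Hk$ \citep{shs2006}. Let $U_\ell$ be the span of those with
$|\nu|\le\ell$. Its dimension is $p_\ell:=\binom{\ell+d}d$, and
$$
  \dist(k_x,U_\ell)^2=e^{-|x|^2}\sum_{j>\ell}\frac{|x|^{2j}}{j!}
  \le\frac{|x|^{2\ell+2}}{(\ell+1)!}.
$$

Conversely, if $\dim V<p_\ell$, some nonzero
$h=e^{-|x|^2/2}\sum_\nu c_\nu x^\nu\in U_\ell$ is orthogonal to $V$. The set $\X$
contains a cube. Expansion in tensor Chebyshev polynomials on this cube shows that
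$\sum_\nu c_\nu^2\le A_\X^{\ell+1}\|h\|_\infty^2$, with $A_\X$ depending only on
$\X$. Therefore
$$
  \|h\|^2=\sum_\nu\nu!\,c_\nu^2\le\ell!\,A_\X^{\ell+1}\|h\|_\infty^2 .
$$
Since $|h(x)|\le\|h\|\dist(k_x,V)$, it follows that
$d_{p_\ell-1}^{\,2}\ge A_\X^{-\ell-1}/\ell!$. Thus
$\log(1/d_n)\sim\frac12\ell\log\ell$ for $p_\ell\le n<p_{\ell+1}$, and
$n(L)\sim(2L/\log L)^d/d!$.

\emph{Upper bounds.}
Part~1 of Theorem~\ref{thm:sharp} gives the formula for $N_*$. If $d\ge2$, then
$L=o(n(L))$, so it also gives $N_\eta\sim N_*$. If $d=1$ and $\eta<1$, then
$n(L)=o(L)$, and it gives $N_\eta(L)\le(1+o(1))L/|\log(1-\eta)|$. If $d=\eta=1$,
\citet[Theorem~6.6]{vp2026} bound the regret by $A_b\exp\{-bN\log(eN)\}$ for every
$b\in(0,1/2)$. The constant in their proof does not depend on the initial design.
Hence $N_1\sim N_*$.

\emph{Lower bound for weak EI on an interval.}
By \citet[Proposition~E.5]{vp2026}, which rests on
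\citet[Theorem~2]{yarotsky2013}, there is $A'>0$ such that the posterior standard
deviation after any $j$ distinct points is at most $\pi_j:=A'j^{-j/4}$ throughout
$\X$. Fix a nonconstant $f$ in the ball and $c>0$ such that $f\ge\min f+2c$ on a
subinterval. Take $K$ distinct initial points there, with $K$ so large that
$$
  2\tau(B)\sum_{t\ge1}(1-\eta)^{-t}\pi_{K+t-1}\le c .
$$
At step $t$, choose $x_t$ with
$$
  f(x_t)-\min f=(1-\eta)r_t-2\tau(B)\pi_{K+t-1}.
$$
By induction, the right side is at least $c(1-\eta)^t$ and less than $r_t$. Such a
point therefore exists by the intermediate value theorem, and it is new. By
\eqref{eq:compare},
$$
  \EI_t(x_t)\ge\eta r_t+\tau(B)\pi_{K+t-1}\ge\eta M_t .
$$
The trajectory is $\eta$-weak, so $R_N^\eta\ge c(1-\eta)^N$ for all $N$.
\end{proof}

\end{document}
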